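# On a short proof of the characterization of geometric rules for riparian pollution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez and Moreno-Ternero (2026a) use five axioms to characterize the geometric rules for sharing pollution permits along a linear river. We give a short proof of their theorem that quotes no outside result. Three of the axioms yield a recursion with one coefficient for each number of agents. The fourth makes these coefficients equal. The fifth settles all budgets through a comparison of two suprema. As in the original proof, *equal treatment of equal single polluters* is imposed only on agents other than the most downstream one. If that agent is included, as in the printed statement of the axiom, only the proportional rule survives.

## 1 Introduction

A regulator who caps the discharges into a river must divide the cap among the polluters. Their past emissions suggest one division. Their locations suggest another, because waste released near the source travels farther than waste released near the mouth.

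The axiomatic study of rivers includes the sharing of water (Ambec and Sprumont, 2002) and of cleaning costs (Ni and Wang, 2007). Yang et al. (2025) turned to the sharing of permits, placing the claimants of O'Neill (1982) along a line. In that model, Martínez and Moreno-Ternero (2026a) propose the *geometric rules*, under which every agent but the last keeps a fixed fraction of its accumulated claim and hands the rest downstream. Their main theorem characterizes these rules by five axioms.

Their proof has three layers. A lemma, resting on the solution of Cauchy's functional equation, reduces all budgets to the full budget. An induction in three cases then characterizes a larger family of rules, indexed by functions. Finally, scale invariance selects the linear functions.

In this paper, we prove the theorem directly. We use scale invariance at the start, so that the only unknown for a river with $n$ agents is a number $\gamma_n$. The consistency axiom then reads as the recursion that generates the geometric rules, and evaluating it at one profile gives $\gamma_n=\gamma_{n-1}$. For the budget, halving and reflection suffice. Neither the larger family nor the theory of Cauchy's equation is needed.

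One index range in the original statement has to be corrected: the axiom on single polluters must exclude the most downstream agent. The original proof uses the axiom in this form, and the theorem is false otherwise (Remark 1).

Several ingredients come from earlier work. We follow Martínez and Moreno-Ternero (2026a) in treating the full budget first. The method of finding the award of an extreme agent and then removing that agent appears there, and earlier in the study of hierarchies by Hougaard et al. (2017); see also Arribillaga et al. (2026). In related fixed-population models, Martínez and Moreno-Ternero (2026b) and Algaba et al. (2026) obtain location-specific coefficients first and equalize them afterwards. The linearity of bounded additive functions is classical (Darboux, 1880; Aczél, 1966), as is the device of subtracting the linear part. Applying a halving identity to the largest value of the remainder recalls the Herglotz trick (Aigner and Ziegler, 2018). Our contribution is to combine these ideas into a shorter and self-contained argument.

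Section 2 sets up the model and Section 3 states the theorem. Section 4 records some by-products, and Section 5 compares the two proofs. The proofs of the theorems are in Appendix A.

## 2 The model

A river has $n\ge1$ **agents**, where $n$ may vary. Agents are identified with their positions $1,\dots,n$, counted from upstream. A **claims profile** is a vector $c\in\mathbb R^n_+$ with $C=\sum_i c_i>0$. A **problem** is a pair $(c,E)$ with **budget** $E\in[0,C]$. It is a **redistribution problem** if $E=C$.

A **rule** $\varphi$ assigns to every problem a vector $\varphi(c,E)\in\mathbb R^n_+$ whose coordinates add up to $E$. For redistribution problems we abbreviate
$$\psi(c)=\varphi(c,C).$$
We write $e^i$ for the $i$-th unit vector of $\mathbb R^n$.

**Geometric rules.** Given $\gamma\in[0,1]$, let $a_i(c)=\sum_{k=1}^{i}(1-\gamma)^{i-k}c_k$ and
$$\varphi^\gamma(c,E)=\frac EC\,G^\gamma(c),\qquad G^\gamma(c)=\big(\gamma a_1(c),\dots,\gamma a_{n-1}(c),\,a_n(c)\big).$$

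The rule $\varphi^1$ is the **proportional rule** and $\varphi^0$ is the **full transfer rule**.

Replacing the two entries $c_1,c_2$ by the single entry $c_2+(1-\gamma)c_1$ turns the list $(a_1,\dots,a_n)$ into $(a_2,\dots,a_n)$. Hence, for $n\ge2$,
$$G^\gamma(c)=\Big(\gamma c_1,\;G^\gamma\big(c_2+(1-\gamma)c_1,c_3,\dots,c_n\big)\Big).\tag{1}$$
Together with $G^\gamma(c_1)=c_1$ for $n=1$, this recursion determines $G^\gamma$. It also shows that the coordinates of $G^\gamma(c)$ add up to $C$, so $\varphi^\gamma$ is a rule.

**Example 1.** For $\gamma=\frac12$, we have $G^\gamma(4,2,6)=(2,G^\gamma(4,6))=(2,2,8)$. A budget of $6$ is therefore divided as $(1,1,4)$.

## 3 Axioms and characterization

Two axioms concern all problems. They make the unit of measurement irrelevant, and likewise the division of the budget into parts.

**Scale invariance.** $\varphi(\mu c,\mu E)=\mu\varphi(c,E)$ for every problem $(c,E)$ and every $\mu>0$.

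**Budget additivity.** $\varphi(c,E'+E'')=\varphi(c,E')+\varphi(c,E'')$ whenever $E',E''\ge0$ and $E'+E''\le C$.

The other three concern redistribution problems only.

**Upstream invariance.** If the profile $\hat c$ arises from the profile $c$ by raising only the claim of agent $i$, then $\psi_k(\hat c)=\psi_k(c)$ for all $k<i$.

**Equal treatment of equal single polluters.** $\psi_i(te^i)=\psi_j(te^j)$ for every $n$, every $t>0$ and all $i,j\in\{1,\dots,n-1\}$.

**Top consistency.** If $n\ge2$ and $\psi_1(c)\le c_1$, then
$$\big(\psi_2(c),\dots,\psi_n(c)\big)=\psi\big(c_2+c_1-\psi_1(c),c_3,\dots,c_n\big).$$

If agent 1 receives the whole budget, the reduced vector of claims is null, and we read $\psi(0,\dots,0)$ as $(0,\dots,0)$. This convention imposes nothing, since the other agents then receive zero under any rule.

**Theorem 1** (Martínez and Moreno-Ternero, 2026a). *The geometric rules are exactly the rules that satisfy scale invariance, budget additivity, upstream invariance, top consistency, and equal treatment of equal single polluters (among agents other than the last).*

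**Remark 1.** The axiom on single polluters is printed in the original paper with $i,j\in\{1,\dots,n\}$, although the proof there invokes it only for positions up to $n-1$. The printed range cannot be the intended one, because
$$\varphi^\gamma_1((1,0),1)=\gamma\qquad\text{and}\qquad\varphi^\gamma_2((0,1),1)=1.$$
By Theorem 1, the five axioms with the printed range therefore force $\gamma=1$, and the proportional rule does satisfy them. One might also let the axiom compare non-last agents of rivers with different numbers of agents. Theorem 1 holds under that stronger reading too, as $\varphi^\gamma$ gives $\gamma t$ to every such single polluter.

## 4 Further insights

Nothing in this section is needed for Theorem 1. We first note that the same argument also gives the intermediate theorem that it bypasses.

**Generalized geometric rules.** Given $\Gamma:\mathbb R_+\to\mathbb R_+$ with $\Gamma(t)\le t$, let $\varphi^\Gamma(c,E)=\frac EC\,G^\Gamma(c)$, where $G^\Gamma(c_1)=c_1$ for $n=1$ and, for $n\ge2$,
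$$G^\Gamma(c)=\Big(\Gamma(c_1),\;G^\Gamma\big(c_2+c_1-\Gamma(c_1),c_3,\dots,c_n\big)\Big).\tag{2}$$

**Theorem 2** (Martínez and Moreno-Ternero, 2026a). *The generalized geometric rules are exactly the rules that satisfy budget additivity, upstream invariance, top consistency, and equal treatment of equal single polluters (among agents other than the last).*

**Remark 2.** The proof of Theorem 1 uses only part of its hypotheses. It shows that a top consistent rule is geometric as soon as it satisfies:

- scale invariance and upstream invariance for the award of agent 1 in redistribution problems;
- $\psi_1(e^1)=\psi_2(e^2)$ for each $n\ge3$;
- budget additivity in the two cases $E'=E''$ and $E'+E''=C$.

## 5 Discussion

The original proof is the only earlier proof of Theorem 1 that we know. Both arguments remove agents from the top and then vary the budget. The table lists where they differ.

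| Task | Original proof | Present proof |
|---|---|---|
| Auxiliary results | A lemma and a theorem on a larger family | None |
| Redistribution problems | Induction in three cases, comparing $\varphi$ with $\varphi^\Gamma$ | Top consistency is recursion (1) |
| Same parameter for every $n$ | Left implicit | Equation (4) |
| Smaller budgets | Cited solution of Cauchy's equation | Comparison of two suprema |
| The rules satisfy the axioms | Left to the reader | Checked |

The third row is a necessary step. As formally stated, the axiom on single polluters compares rivers with the same number of agents, so the agreement of the parameters across different $n$ has to be derived.

## Appendix A. Proofs of the results

### Proof of Theorem 1

The rule $\varphi^\gamma$ is budget additive because it is linear in $E$, and scale invariant because $G^\gamma$ is linear. It is upstream invariant because $a_k$ involves only $c_1,\dots,c_k$. It treats single polluters equally because $G^\gamma_i(te^i)=\gamma t$ for $i<n$. Its top consistency is (1).

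Now let $\varphi$ satisfy the five axioms.

**Step I. Redistribution problems.** Fix $n\ge2$. Two profiles with the same first claim can both be raised, one claim at a time, to their coordinatewise maximum. By *upstream invariance*, therefore, $\psi_1(c)=g_n(c_1)$ for some function $g_n$ on $\mathbb R_+$.

*Scale invariance* gives $g_n(t)=t\,g_n(1)$ for $t>0$, and $g_n(0)=2g_n(0)$. So $\psi_1(c)=\gamma_nc_1$ for every $c$, where $\gamma_n=\psi_1(e^1)\in[0,1]$. Thus *top consistency* applies to every profile, and it reads
$$\psi(c)=\Big(\gamma_nc_1,\;\psi\big(c_2+(1-\gamma_n)c_1,c_3,\dots,c_n\big)\Big).\tag{3}$$

For $n\ge3$, *equal treatment of equal single polluters*, followed by (3) at $c=e^2$, gives
$$\gamma_n=\psi_1(e^1)=\psi_2(e^2)=\gamma_{n-1}.\tag{4}$$
Hence the $\gamma_n$ have a common value $\gamma$, and (3) is recursion (1). As $\psi$ and $G^\gamma$ agree for one agent and at null vectors, $\psi=G^\gamma$.

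**Step II. Full domain.** Fix a profile $c$ and an agent $i$, and put
$$d(E)=\varphi_i(c,E)-\frac EC\,\psi_i(c),\qquad 0\le E\le C.$$
Both terms lie in $[0,C]$, so $|d|$ has finite suprema $M$ on $[0,C]$ and $m$ on $[0,C/2]$. By *budget additivity*,
$$d(E)=2d(E/2)\qquad\text{and}\qquad d(E)+d(C-E)=d(C)=0.$$
The first identity gives $M=2m$ and the second gives $M=m$. So $M=0$, and
$$\varphi(c,E)=\frac EC\,\psi(c)=\varphi^\gamma(c,E).\qquad\blacksquare$$

### Proof of Theorem 2

By (2), $G^\Gamma(c)$ is non-negative, its coordinates add up to $C$, and its $k$-th coordinate involves only $c_1,\dots,c_k$. So $\varphi^\Gamma$ is an upstream invariant rule. It is linear in $E$, and (2) is its top consistency. Since $\Gamma(0)=0$, a single polluter at $i<n$ with claim $t$ receives $\Gamma(t)$ in the redistribution problem, whatever $i$ is.

Now let $\varphi$ satisfy the four axioms. For $n\ge2$, upstream invariance gives $\psi_1(c)=g_n(c_1)$, as in Step I. For every $\varepsilon>0$,
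$$0\le g_n(t)=\psi_1(te^1+\varepsilon e^2)\le t+\varepsilon.$$
Hence $0\le g_n(t)\le t$. In particular, $g_n(0)=0$ and top consistency applies to every profile. For $n\ge3$ and $t>0$, the argument for (4) gives
$$g_n(t)=\psi_1(te^1)=\psi_2(te^2)=g_{n-1}(t).$$
So all the $g_n$ equal one function $\Gamma$, top consistency is recursion (2), and $\psi=G^\Gamma$. The identity $\varphi(c,E)=\frac EC\psi(c)$ of Step II used only budget additivity, so $\varphi=\varphi^\Gamma$. $\blacksquare$
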